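# Dense families of sets whose sublattices all have linear size

Claude

*Autonomous unpublished manuscript*

Erdős and Ulam asked how large a monochromatic sublattice a two-colouring of $2^{[n]}$ must contain. We ask how large a sublattice is forced by density alone, and find that it exceeds the forced chain by at most a constant factor. For every $\varepsilon>0$ one can delete at most a fraction $\varepsilon$ of the levels of $2^{[n]}$ so that every remaining sublattice has $O_\varepsilon(n)$ members, and one infinite set of levels serves for all $n$. One can likewise delete at most $\varepsilon2^n$ sets so that every remaining sublattice has $O_\varepsilon(\sqrt n)$ members. Both orders are optimal. In the first statement the best constant for unions of levels is $\exp(\varepsilon^{-\Theta(1)})$ as $\varepsilon\to0$. The two-colour problem is not settled here.

2020 Mathematics Subject Classification. 05D05; 05D10; 06A07; 11B25.

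Keywords: sublattices; weighted posets; Hilbert cubes; hitting sets

## I. INTRODUCTION

A family of subsets of $[n]$ is a *sublattice* if it is closed under union and intersection. Let $f(n)$ be the largest number such that every two-colouring of $2^{[n]}$ has a monochromatic sublattice with at least that many members. Its order of growth is part of Erdős problem 1183 [5]. Bhattacharjee and Bhattacharya found that for $11\le n\le20$ an optimal colouring can be taken to depend only on the size of a set, and they translated such level colourings into a problem about weighted posets [3, Section XVII B].

That translation treats each colour class separately, as a set of permitted sizes. It therefore suggests a question with no colouring in it: *how many levels must be deleted to destroy every superlinear sublattice?* We have not found this question in the literature.

Random sets suggest that at least half must go. If each level is kept independently with probability $\delta$, a run of about $\log n/\log(1/\delta)$ consecutive levels survives. It carries a Boolean sublattice with $n^{\log 2/\log(1/\delta)-o(1)}$ members. The exponent passes $1$ at $\delta=\frac12$ and exceeds $68$ at $\delta=0.99$. We show that any positive fraction of well-chosen levels is enough.

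### A. The density law

**Theorem A (Density law).** *There is an absolute constant $A$ with the following property. For every $0<\varepsilon\le\frac12$ there is a set $L\subseteq\{0,1,2,\dots\}$ such that, for every $n\ge0$,*

(i) $|L\cap[0,n]|\ge(1-\varepsilon)(n+1)$;

(ii) *every sublattice of $2^{[n]}$ whose members all have sizes in $L$ has at most $\exp(\varepsilon^{-A})(n+1)$ members.*

The *Lubell mass* of a family $\mathcal F\subseteq2^{[n]}$ is $\sum_{S\in\mathcal F}\binom n{|S|}^{-1}$, the expected number of its members on a uniformly random maximal chain. Let $g(n,\delta)$ be the largest number such that every family of Lubell mass at least $\delta(n+1)$ contains a sublattice with at least that many members. A chain is a sublattice, so $g(n,\delta)\ge\delta(n+1)$. Theorem A gives
$$g(n,\delta)=\Theta_\delta(n)\qquad\text{for every fixed }0<\delta<1. \tag{1}$$
One of two colour classes has at least half of the mass, so $g(n,\frac12)\le f(n)$. The best earlier upper bound that we know, already at $\delta=\frac12$, is the bound $(3+o(1))n\log_2n$ inherited from $f$ [6].

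### B. Counting sets instead of levels

**Theorem B (Square-root law).** *For $0<\varepsilon\le\frac12$ and $n\ge1$ there is a family of at least $(1-\varepsilon)2^n$ subsets of $[n]$ in which every sublattice has at most $\exp(\varepsilon^{-5A})\sqrt n$ members.*

A family of $\delta2^n$ sets contains a chain with at least $\delta\sqrt n$ members, by a theorem of Erdős [9], so the order is optimal. Consequently the largest family with no sublattice of more than $m$ members has $o(2^n)$ members when $m/\sqrt n\to0$, and $(1-o(1))2^n$ members when $m/\sqrt n\to\infty$. Forbidding all large sublattices has the same threshold as forbidding long chains.

### C. The price of density

**Theorem C (Price of density).** *Let $0<\varepsilon\le\frac14$ and $n+1\ge1/\varepsilon$.*

(i) *Every union of at least $(1-\varepsilon)(n+1)$ levels of $2^{[n]}$ contains a sublattice with at least $\varepsilon\,2^{1/(4\varepsilon)-2}(n+1)$ members.*

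(ii) *For arbitrary families, $g(n,1-\varepsilon)\ge(n+1)/(16\varepsilon)$.*

By part (i), the logarithm of the best constant in Theorem A lies between two powers of $1/\varepsilon$ as $\varepsilon\to0$.

### D. Organisation

Section II reviews earlier work. Section III isolates three properties of a set of levels. Sections IV and V construct a set of density at least $1-\varepsilon$ that has them. Section VI shows that they force the linear bound, and Section VII deduces the three theorems. Section VIII lists what remains open. The appendix states the classical results that we quote.

## II. HISTORY

### A. Sublattices

The known bounds for the colouring problem are $11n/20\le f(n)\le(3+o(1))n\log_2n$. The lower bound is due to Bhattacharjee, Mandal and Bhattacharya, in the version of [4] reported in [3], and the upper bound to Chojecki [6]. Proposition XVII.7 of [3] shows that keeping monochromatic progressions short is not enough for a level colouring: the colourings from finite fields considered there contain large products of three-element chains.

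Density theorems have concerned sublattices of a fixed shape. Gunderson, Rödl and Sidorenko [12] and Johnston, Lu and Milans [13] bounded the size and the Lubell mass of a family with no Boolean sublattice of a given dimension. By their results, a family of fixed positive density contains any fixed finite distributive lattice once $n$ is large. Theorems A and B limit the total size of a sublattice over all shapes at once.

### B. Sparse sets that meet progressions

A progression of $k$ permitted levels carries a sublattice with $2^{k-1}$ members, so the deleted levels must meet nearly all long progressions. Fox and Hunter constructed sparse sets that meet every $k$-term progression in intervals and cyclic groups of size exponential in $k$ [10]. A manuscript of OpenAI on van der Waerden numbers [14] combines circle coordinates at many scales with a random choice of bands of the squared norm, in the tradition of Behrend [1] and Green [11].

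Section IV adapts the scheme of [14] to quadratic sequences. From [10] it takes a dilation that clears small denominators and an arc that prevents wrapping round the circle. Composing a Behrend-type set with a quadratic phase, so as to control each common difference separately, goes back to Ruzsa's example in [2]. No theorem of these papers is assumed.

Those works treat progressions of a prescribed length. Here one set must handle all lengths and all differences, and we must then pass from progressions to arbitrary distributive lattices.

## III. THE MODEL

### A. Weighted posets

A *weighted poset* is a finite poset $P$ with weights $w:P\to\{1,2,\dots\}$ and an integer base $t\ge0$. Let $J(P)$ be its lattice of down-sets. The *rank* of $I\in J(P)$ is $\rho(I)=t+\sum_{x\in I}w(x)$. We use one direction of [3, Lemma XVII.1].

**Lemma III.1 (Weighted posets).** *Every nonempty sublattice of $2^{[n]}$ is isomorphic to $J(P)$ for a weighted poset $P$, with the size of each member equal to the rank of its down-set.*

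*Proof.* Let $B_0$ and $B_1$ be the least and greatest members. For $x\in B_1\setminus B_0$ let $A_x$ be the least member containing $x$. Group the points with the same $A_x$ into classes, order the classes by inclusion of the $A_x$, and weight each class by its size. Since $y\in A_x$ exactly when $A_y\subseteq A_x$, the members are the unions of $B_0$ with a down-set of classes. Put $t=|B_0|$. $\square$

### B. Parameters

Fix $0<\varepsilon\le\frac12$ and put
$$p=\varepsilon/8,\qquad h_0=\lceil\varepsilon^{-B}\rceil,$$
where $B\ge400$ is a sufficiently large absolute constant. Every integer $h\ge h_0$ satisfies
$$h\ge2^B,\qquad p\ge\varepsilon^4\ge h^{-1/100}. \tag{2}$$
All numerical inequalities below that involve $h$, $k$ or $r$ follow from (2) once $B$ is large. Logarithms are natural unless a base is indicated, and $\|x\|$ is the distance from $x$ to the nearest integer.

For $h\ge h_0$ let $k(h)$ be the largest power of two not exceeding $h^{0.9}$. Put
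$$T_h=\exp(h^{1.05}),\qquad \sigma_k=\exp(-k^{4/3}/4).$$
Then $\sigma_{k(h)}\le\exp(-h^{1.2}/12)$.

### C. Cubes and tubes

For a sequence $a=(a_1,\dots,a_h)$ of positive integers let $\Sigma(a)$ be its set of subset sums, including $0$. For $h\ge h_0$, call $a$ *repetitive* if some value occurs at least $k(h)$ times. A *light cube* is a set $t+\Sigma(a)$ with $h\ge h_0$ and every $a_i\le T_h$. Its *base* is $t$. The following count is standard.

**Lemma III.2 (Subset sums).** *If $a$ has $h\ge h_0$ terms and is not repetitive, then $|\Sigma(a)|\ge h^{1.1}/2$.*

*Proof.* Sort the terms in nondecreasing order and let $s_j=a_1+\dots+a_j$. The first $j$ terms take at least $j/h^{0.9}$ distinct values. The sum $s_j$, and the sums $s_j-v$ for each of these values $v<a_j$, are distinct elements of $\Sigma(a)\cap(s_{j-1},s_j]$. Summing over $j$ gives the claim. $\square$

A *tube* is an integer matrix with strictly increasing columns, whose rows are divided into *blocks* of consecutive rows. Any two rows in one block are translates of each other, that is, they differ by a constant vector. The tube is *$r$-rich* if every row has at least $r$ distinct entries. Thus a tube records a pattern that slides along the integers and changes shape only between blocks.

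**Definition III.3 (Lean sets).** A set $L\subseteq\mathbb Z$ is *lean* if the following hold.

- **(L1)** $L$ contains no light cube.
- **(L2)** Let $h\ge h_0$, $k=k(h)$ and $d\ge1$. Among any $\ell$ consecutive integers, at most $1+\sigma_k(\ell+d)$ integers $t$ satisfy $\{t,t+d,\dots,t+(k-1)d\}\subseteq L$.
- **(L3)** Let $r\ge h_0$, $K\le e^{pr/10}$ and $N\ge1$ be integers. An $r$-rich tube with $K$ columns, at most $s$ blocks and all entries in $L\cap[0,N)$ has at most $K^3s+K^2Ne^{-pr/10}$ rows.

## IV. A HITTING SET FOR QUADRATIC SEQUENCES

In this section $k$ exceeds an absolute constant. Write $\mathbb T=\mathbb R/\mathbb Z$. An *$R$-cell* is an arc $[i/R,(i+1)/R)$. When we say that a real polynomial $F$ visits, meets or avoids a subset of $\mathbb T$, we refer to the points $F(0),\dots,F(k-1)$ modulo one.

**Proposition IV.1 (Hitting set).** *There are a measurable set $H_k\subseteq\mathbb T$ of measure at most $k^{-1/25}$ and an integer $1\le\lambda\le e^k$ such that every polynomial $F(j)=a+bj+cj^2$ that avoids $H_k$ satisfies*
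$$\|\lambda b\|\le\exp(-k^{4/3})=\sigma_k^4 .$$

### A. Two lemmas

**Lemma IV.2 (Random cells).** *For $0<\delta<1$ and an integer $R\ge k$ there is a union $H(R,\delta)$ of $R$-cells, of measure at most $\delta$, which is met by every polynomial of degree at most four that visits at least $600\,\delta^{-1}\log R$ different $R$-cells.*

*Proof.* Round each coefficient, modulo one, to the nearest multiple of $1/(5Rk^4)$. Each value moves by less than $1/R$, so it stays in its cell or passes to a neighbouring one. There are at most $(5Rk^4)^5\le R^{30}$ rounded polynomials. A polynomial as in the statement has a rounding that visits at least $200\,\delta^{-1}\log R$ cells.

Select each cell independently with probability $\delta/6$. The probability that one of these roundings visits no selected cell is at most $R^{30}R^{-200/6}<\frac12$. Let $H(R,\delta)$ consist of the selected cells and their neighbours. Its expected measure is at most $\delta/2$, so its measure exceeds $\delta$ with probability at most $\frac12$. Some outcome has both required properties. $\square$

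**Lemma IV.3 (A common denominator).** *There are a finite union of arcs $H'$ of measure at most $2k^{-0.45}$ and an integer $1\le\lambda\le e^k$ such that every polynomial $a+bj+cj^2$ that avoids $H'$ has $\|\lambda b\|,\|\lambda c\|\le k^{-3}$.*

*Proof.* Suppose first that the values at three indices $j_1<j_2<j_3<k$ lie in one $R$-cell. Write them as $\xi+n_i+e_i$ with $n_i\in\mathbb Z$ and $0\le e_i<1/R$, and put
$$V=(j_2-j_1)(j_3-j_1)(j_3-j_2)\le k^3 .$$
The three Lagrange basis polynomials sum to $1$. Their coefficients lie in $V^{-1}\mathbb Z$, and the nonconstant ones have absolute value at most $2k$. Hence each of $b$ and $c$ lies within $6k/R$ of $V^{-1}\mathbb Z$.

Let $\delta=k^{-0.45}$ and define in turn
$$R_1=k^8,\quad m_1=\lceil600\delta^{-1}\log R_1\rceil,\quad \lambda=((2m_1)!)^3,\quad R_2=\lambda k^8,\quad m_2=\lceil600\delta^{-1}\log R_2\rceil .$$
Then $\log\lambda=O(k^{0.45}\log^2k)$ and $m_1\le m_2=O(k^{0.9}\log^2k)$. In particular $\lambda\le e^k$ and $2m_2<k$. Put $H'=H(R_1,\delta)\cup H(R_2,\delta)$.

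A polynomial that avoids $H'$ visits fewer than $m_i$ of the $R_i$-cells, for $i=1,2$. So three of the indices $0,\dots,2m_i$ share an $R_i$-cell. Thus $b$ lies within $6k/R_i$ of a fraction with denominator $V_i\le k^3$, and $V_1$ divides $\lambda$. The two fractions differ by at most $12k^{-7}<1/(V_1V_2)$, so they are equal. Therefore $\|\lambda b\|\le6k\lambda/R_2\le k^{-3}$. The same argument applies to $c$. $\square$

### B. The squared norm

*Proof of Proposition IV.1.* Take $H'$ and $\lambda$ from Lemma IV.3, and put
$$D=\lceil k^{0.4}\rceil,\qquad M=\lceil\exp(k^{0.94})\rceil,\qquad H''=H(M^5,k^{-0.05}).$$
The threshold in Lemma IV.2 for $H''$ is $O(k^{0.99})$, which is less than $k/4$. With braces denoting fractional parts, define
$$u(x)=\frac1{2D}\sum_{i=0}^{D-1}\{\lambda M^ix\}^2\in[0,\tfrac12).$$
By Fubini's theorem there is $\tau$ such that $\{x:u(x)+\tau\in H''\}$ has measure at most $k^{-0.05}$. Let
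$$H_k=\bigcup_{i<D}\{x:M^ix\in H'\}\ \cup\ \bigcup_{i<D}\{x:\|\lambda M^ix\|\le2/k\}\ \cup\ \{x:u(x)+\tau\in H''\}.$$
Multiplication by a positive integer preserves measure on $\mathbb T$. So the measure of $H_k$ is at most $2Dk^{-0.45}+4D/k+k^{-0.05}\le k^{-1/25}$.

*Lifting.* Let $F(j)=a+bj+cj^2$ avoid $H_k$. Each $M^iF$ avoids $H'$, so there are reals $\beta_i\equiv\lambda M^ib$ and $\gamma_i\equiv\lambda M^ic$ modulo one with $|\beta_i|,|\gamma_i|\le k^{-3}$. Also $z_i=\{\lambda M^ia\}$ lies in $(2/k,1-2/k)$. Since $|\beta_ij+\gamma_ij^2|\le2/k$ for $0\le j<k$, we have $\{\lambda M^iF(j)\}=z_i+\beta_ij+\gamma_ij^2$. On these indices $u(F(j))$ therefore equals the polynomial
$$U(j)=\frac1{2D}\,|z+j\beta+j^2\gamma|^2,$$
where $|\cdot|$ is the Euclidean norm on $\mathbb R^D$. Its degree is at most four.

*The vector $\beta$ is short.* Suppose that $|\beta|\ge1/(2M)$. The coefficients of $j^2$ and $j^4$ in $2DU$ are $|\beta|^2+2z\cdot\gamma$ and $|\gamma|^2$, and $|z|\le\sqrt D$. If $|\gamma|\le|\beta|^2/(4\sqrt D)$, the first is at least $|\beta|^2/2$. Otherwise the second is at least $|\beta|^4/(16D)$. In both cases $U$ has a nonconstant coefficient that is at least $1/(512D^2M^4)$.

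If five values of $U+\tau$ shared an $M^5$-cell, they would differ as real numbers by less than $M^{-5}$, because the values of $U$ lie in $[0,\frac12)$. Lagrange interpolation would then bound every nonconstant coefficient of $U$ by $5k^4M^{-5}$, which is too small. So $U+\tau$ visits at least $k/4$ cells and meets $H''$. This contradicts the choice of $F$.

*Conclusion.* Hence $|\beta_i|<1/(2M)$ for every $i$. The numbers $\beta_{i+1}$ and $M\beta_i$ are congruent modulo one and both lie in $(-\frac12,\frac12)$, so they are equal. It follows that
$$\|\lambda b\|=|\beta_0|=|\beta_{D-1}|M^{1-D}<M^{-D}\le\exp(-k^{4/3}).\qquad\square$$

## V. DENSE LEAN SETS

**Proposition V.1 (Existence).** *There is a lean set $L$ with $|L\cap[0,N)|\ge(1-\varepsilon)N$ for every $N\ge1$.*

Let $\theta_0,\theta_1$ be independent and uniform in $[0,1)$. Put
$$q(x)=\sqrt2\,x^2+\theta_1x+\theta_0,\qquad S_k=\{x\in\mathbb Z:q(x)\bmod1\in H_k\}.$$
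Independently of these, let $E$ contain each integer independently with probability $p$. Define
$$L_0=\mathbb Z\setminus\Bigl(E\cup\bigcup_kS_k\Bigr),$$
where $k$ runs over the powers of two with $k\ge k(h_0)$. Obtain $L$ from $L_0$ by deleting the base of every light cube contained in $L_0$. Then (L1) holds by construction.

### A. Progressions

**Lemma V.2 (Every difference).** *Let $k\ge k(h_0)$ and $d\ge1$. Call $t$ bad if $\{t,t+d,\dots,t+(k-1)d\}$ is disjoint from $S_k$.*

(i) *A given $t$ is bad with probability at most $2\sigma_k^4$.*

(ii) *For all $\theta_0,\theta_1$, any $\ell$ consecutive integers include at most $1+\sigma_k(\ell+d)$ bad ones.*

*Proof.* Write $\sigma=\sigma_k$ and $\eta=\sigma^4$. The coefficient of $j$ in $q(t+jd)$ is $2\sqrt2\,td+\theta_1d$. By Proposition IV.1 a bad $t$ satisfies
$$\|\alpha t+\lambda d\theta_1\|\le\eta,\qquad\text{where }\alpha=2\sqrt2\,\lambda d. \tag{3}$$
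Since $\lambda d\theta_1$ is uniform modulo one, (i) follows.

For (ii) we may assume that two bad integers are at a distance $g<1/\sigma$, as otherwise there are at most $1+\sigma\ell$. Put $\varphi=\|\alpha g\|$. The inequality $\|m\sqrt2\|\ge1/(4m)$ and (3) give
$$\frac{\sigma}{8\lambda d}\le\varphi\le2\eta .$$
Split the $\ell$ integers into residue classes modulo $g$. Cut each class into pieces of $\lceil1/(4\varphi)\rceil$ consecutive terms, the last possibly shorter. There are at most $4\varphi\ell+g$ pieces.

Along one piece the phase in (3) moves in steps of length $\varphi$ through an arc of length less than $\frac14$. So the piece has at most $1+2\eta/\varphi\le4\eta/\varphi$ bad terms. The total is at most
$$16\eta\ell+\frac{4\eta g}{\varphi}\le16\sigma^4\ell+32\lambda\sigma^2d\le\sigma(\ell+d),$$
where the last step uses $\lambda\le e^k$. $\square$

Part (ii) shows that (L2) always holds.

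### B. Light cubes

**Lemma V.3 (Few bases).** *For $h\ge h_0$, the probability that $0$ is the base of a light cube with $h$ terms contained in $L_0$ is at most $e^{-h}$.*

*Proof.* Put $T=T_h$, $k=k(h)$ and $v=\lceil2\log_2h\rceil$. Call a sequence *dissociated* if all its subset sums are distinct. We divide the sequences $a$ into three kinds.

If $a$ is repetitive, then $\Sigma(a)$ contains $\{0,d,\dots,(k-1)d\}$ for some $d\le T$. By Lemma V.2(i), this kind contributes probability at most $2T\sigma_k^4$.

If $a$ has a dissociated subsequence of length $v$, then the $2^v\ge h^2$ sums of that subsequence avoid $E$. This kind contributes at most $T^ve^{-ph^2}$.

Otherwise take a maximal dissociated subsequence, which has fewer than $v$ terms. By maximality, every term of $a$ is a combination of these terms with coefficients in $\{-1,0,1\}$. So there are at most $vT^v3^{vh}$ sequences of the third kind. By Lemma III.2 they contribute at most $vT^v3^{vh}\exp(-ph^{1.1}/2)$.

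Now $\log(vT^v3^{vh})=O(h^{1.05}\log h)$, whereas $ph^{1.1}\ge h^{1.09}$ and $\sigma_k^4\le\exp(-h^{1.2}/3)$. Each of the three contributions is at most $e^{-h}/3$. $\square$

### C. Tubes

**Lemma V.4 (Short tubes).** *With probability greater than $\frac12$, the set $\mathbb Z\setminus E$ satisfies (L3).*

*Proof.* Suppose that a tube with $m$ rows violates (L3). An integer occurs at most once in each column. So each row shares an entry with at most $K^2$ rows, itself included. Greedily choose $m'=\lceil m/K^2\rceil$ rows with pairwise disjoint sets of entries. Then
$$m'>Ks,\qquad N\le N':=\lfloor m'e^{pr/10}\rfloor .$$
The chosen rows form a tube with entries in $[0,N')$ and at most $m'/K$ blocks. It has at least $rm'$ distinct entries.

Fix $r$, $K$ and $m'$. Such a tube is determined by three pieces of data:

- its first column, a subset of $[0,N')$ of size $m'$;
- its division into blocks;
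- the set of pairs (column, entry) in the first rows of its blocks, a subset of $[K]\times[0,N')$ of size at most $m'$.

The last set determines those first rows because the columns increase. The number of tubes is therefore at most
$$\Bigl(\frac{eN'}{m'}\Bigr)^{m'}2^{m'}\Bigl(\frac{eKN'}{m'}\Bigr)^{m'}\le\bigl(2e^2e^{3pr/10}\bigr)^{m'}.$$
Each avoids $E$ with probability at most $e^{-prm'}$. Since $pr\ge r^{0.99}$, the probability that one of them does so is at most $e^{-prm'/2}$. Summing over $m'\ge1$, $K\le e^{pr/10}$ and $r\ge h_0$ gives at most $\sum_{r\ge h_0}2e^{-2pr/5}<\frac12$. $\square$

### D. Density

*Proof of Proposition V.1.* Replacing $x$ by $x+1$ in $q$ replaces $(\theta_0,\theta_1)$ by $(\theta_0+\theta_1+\sqrt2,\ \theta_1+2\sqrt2)$. This map preserves the uniform measure modulo one. So the law of $L$ is invariant under translation. By Proposition IV.1 and Lemma V.3,
$$\mathbb P(0\notin L)\le p+\sum_kk^{-1/25}+\sum_{h\ge h_0}e^{-h}\le3p .$$
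Here the sum over the powers of two is $O(h_0^{-0.036})$, and we have used (2).

By the maximal ergodic inequality, the probability that some interval $[0,N)$ has more than $\varepsilon N$ points outside $L$ is at most $3p/\varepsilon=\frac38$. By Lemma V.4, (L3) fails with probability less than $\frac12$. Some outcome therefore satisfies both the density condition and (L3), while (L1) and (L2) always hold. $\square$

## VI. LATTICES ON A LEAN SET

**Proposition VI.1 (Linear bound).** *If $L$ is lean and all ranks of a weighted poset $P$ lie in $L\cap[0,N)$, then $|J(P)|\le\exp(h_0^2)\,N$.*

Fix such a poset for the rest of this section. Its total weight is less than $N$. Write $x\parallel y$ when $x$ and $y$ are incomparable, put $P_x=\{y:y\parallel x\}$, and let ${\downarrow}Z$ be the down-set generated by $Z$.

An element is *available* at a down-set $I$ if it is minimal in $P\setminus I$. Adding any set of available elements to $I$ gives a down-set. An available element stays available at every larger down-set that does not contain it.

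For $h\ge h_0$ call an element *$h$-heavy* if its weight exceeds $T_h$. There are at most $N/T_h$ such elements. By (L1), any $h$ elements available at one down-set include an $h$-heavy one.

**Lemma VI.2 (Few chains).** *For $h\ge h_0$, the poset $P$ is the union of fewer than $h$ chains and a set of at most $hN/T_h$ elements.*

*Proof.* An antichain $Z$ is available at ${\downarrow}Z\setminus Z$, so every antichain of size $h$ has an $h$-heavy element. A maximal family of disjoint antichains of size $h$ thus covers at most $hN/T_h$ elements. The rest has no antichain of size $h$, and Dilworth's theorem applies. $\square$

### A. Chains of cubes

**Lemma VI.3 (Chains of cubes).** *Let $h\ge h_0$ and let $I_1\subsetneq\dots\subsetneq I_m$ be down-sets, each with at least $2h$ available elements. Then $m\le NT_h^{-1/2}$.*

*Proof.* Put $T=T_h$ and $k=k(h)$, and say heavy for $h$-heavy. At least $h$ heavy elements are available at each $I_i$.

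We maintain $h$ slots, occupied at time $i$ by distinct heavy elements available at $I_i$. On passing to time $i+1$, an occupant keeps its slot unless it belongs to $I_{i+1}$, and the vacated slots are refilled. A *phase* is a maximal interval of times with the same occupants. Every phase but the last ends with a new heavy element entering the down-set, and the occupants of the last phase lie outside $I_m$. So there are at most $N/T$ phases. Call a time repetitive if the sequence of weights of its occupants is repetitive.

*Times that are not repetitive.* For $\Lambda\subseteq[h]$ let $I_i^\Lambda$ be $I_i$ together with the occupants of the slots in $\Lambda$. An occupant either stays or enters the down-set, so $I_i^\Lambda\subseteq I_{i+1}^\Lambda$. The inclusion is strict because $|I_i^\Lambda|=|I_i|+|\Lambda|$.

The matrix $(\rho(I_i^\Lambda))_{i,\Lambda}$ is therefore a tube with $2^h$ columns whose blocks are the phases. By Lemma III.2, its rows at times that are not repetitive form an $r$-rich tube, with $r=\lceil h^{1.1}/2\rceil$. Since $2^h\le e^{pr/10}$, (L3) bounds the number of these times by
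$$8^hN/T+4^hNe^{-pr/10}.$$

*Repetitive times.* Let $i$ be the first repetitive time, and let $Z$ be a set of $k$ occupants with a common weight $d$. Let $i'\ge i$ be the last time with $Z\cap I_{i'}=\varnothing$. For $i\le j\le i'$ all of $Z$ is available at $I_j$, so $\rho(I_j)$ begins a $k$-term progression of difference $d$ in $L$. By (L2), the run of times from $i$ to $i'$ has length at most $1+\sigma_k(\ell+d)$, where $\ell=\rho(I_{i'})-\rho(I_i)+1$. Repeat from the first repetitive time after $i'$.

The runs occupy disjoint intervals of ranks, so their values of $\ell$ sum to at most $N$. Assign to each run an element of its set $Z$, chosen in $I_{i'+1}\setminus I_{i'}$ if $i'<m$, and arbitrarily if $i'=m$. The assigned elements are distinct and heavy. So there are at most $N/T$ runs, and their values of $d$ sum to at most $N$. The number of repetitive times is at most $N/T+2\sigma_kN$.

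Altogether,
$$m/N\le(8^h+1)e^{-h^{1.05}}+4^he^{-h^{1.09}/20}+2e^{-h^{1.2}/12}\le T^{-1/2}.\qquad\square$$

### B. Elements of large antichains

Let $\omega(x)$ be the largest size of an antichain containing $x$.

**Lemma VI.4 (Large antichains).** *For $h\ge h_0$, at most $NT_h^{-1/3}$ elements have $\omega(x)>2h$.*

*Proof.* We show that a chain $x_1<\dots<x_m$ of such elements has $m\le NT_h^{-1/2}$. Lemma VI.2 then bounds their number by $hN/T_h+hNT_h^{-1/2}\le NT_h^{-1/3}$.

Among the antichains of $P_{x_i}$ of maximum size choose one, $Z_i$, with $|{\downarrow}Z_i|$ least. Then $|Z_i|\ge2h$. We claim that for $j<i$ no element of $Z_i$ lies strictly below an element of $Z_j$. The proof is the usual exchange of maximum antichains.

Suppose that there are pairs $z<y$ with $z\in Z_i$ and $y\in Z_j$. Let $V\subseteq Z_i$ be the set of their lower elements and $U\subseteq Z_j$ the set of their upper elements. For such a pair $z\parallel x_j$, because $z\le x_j$ would give $z<x_i$ and $z\ge x_j$ would give $y>x_j$. Similarly $y\parallel x_i$, because $y\le x_i$ would give $z<x_i$ and $y\ge x_i$ would give $y>x_j$. Hence
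$$Z_j'=(Z_j\setminus U)\cup V\subseteq P_{x_j},\qquad Z_i'=(Z_i\setminus V)\cup U\subseteq P_{x_i}.$$

Both unions are disjoint and are antichains. For the first, take $y\in Z_j\setminus U$ and $z\in V$. The relation $z<y$ is excluded by the definition of $U$, and $y\le z$ would put $y$ strictly below an element of $Z_j$. The second is symmetric.

Since $Z_i$ and $Z_j$ have maximum size, $|U|=|V|$. Then $Z_j'$ also has maximum size, and ${\downarrow}Z_j'\subseteq{\downarrow}Z_j\setminus U$. This contradicts the choice of $Z_j$ and proves the claim.

Now define the down-sets
$$I_i=\bigcup_{j\le i}\bigl({\downarrow}(Z_j\cup\{x_j\})\setminus Z_j\bigr).$$
No element of $Z_i$ lies in ${\downarrow}x_j$ for $j\le i$. With the claim, this shows that $Z_i$ is disjoint from $I_i$. Everything strictly below an element of $Z_i$ lies in $I_i$, so $Z_i$ is available at $I_i$. Finally $x_{i+1}\in I_{i+1}\setminus I_i$, since $x_{i+1}\le y\in Z_j$ with $j\le i$ would give $x_j<y$. Lemma VI.3 now gives the bound on $m$. $\square$

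### C. Many incomparable pairs

A product of two long chains is a large lattice whose poset has no antichain of size three. The next lemma controls configurations of this kind.

**Lemma VI.5 (Cores).** *Let $r\ge h_0$ be an integer. Suppose that every element of $Q\subseteq P$ is incomparable with at least $r^6$ elements of $Q$. Then $|Q|\le N\exp(-r^{0.9})$.*

*Proof.* We may assume that $|Q|>4rN/T_r$, as otherwise the bound holds.

*Sampling.* Put each element of $Q$ into $X$ independently with probability $2r^{-5}$. For $x\in Q$ the variable $|X\cap P_x|$ is binomial with mean at least $2r$. By Chebyshev's inequality it is less than $r$ with probability at most $2/r$. By Markov's inequality, applied twice, we can fix $X$ with $|X|\le4|Q|r^{-5}$ such that at least half of the elements $x\in Q$ have $|X\cap P_x|\ge r$.

By Lemma VI.2 these elements include a chain $x_1<\dots<x_m$ with $m\ge|Q|/(4r)$. For $y\in X$, the indices $i$ with $x_i<y$ form an initial segment, of length $e(y)$ say, and those with $y\le x_i$ form a final segment. So $[m]$ splits into at most $2|X|+1\le12|Q|r^{-5}$ blocks of consecutive indices on which $X\cap P_{x_i}$ is constant.

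*The tube.* List $X$ by increasing $e(y)$, breaking ties by a linear extension of $P$. Since $y<y'$ implies $e(y)\le e(y')$, this list respects the order of $P$. Let $y_{i,1},\dots,y_{i,r}$ be the first $r$ elements of $X\cap P_{x_i}$ in the list, and put $Y_{i,j}={\downarrow}\{y_{i,1},\dots,y_{i,j}\}$. With $i^*$ the last index in the block of $i$, define the down-sets
$$I_{i,j}={\downarrow}x_i\ \cup\ ({\downarrow}x_{i^*}\cap Y_{i,r})\ \cup\ Y_{i,j}\qquad(1\le j\le r).$$
We check that $(\rho(I_{i,j}))_{i,j}$ is an $r$-rich tube with these blocks.

*Rows.* The set $I_{i,j}$ is the disjoint union of ${\downarrow}x_i\cup({\downarrow}x_{i^*}\cap Y_{i,r})$ and $Y_{i,j}\setminus{\downarrow}x_{i^*}$. The first part does not depend on $j$, and the second depends only on $j$ and the block. So the rows in a block are translates of each other. For $j\ge2$, the element $y_{i,j}$ lies neither in ${\downarrow}x_{i^*}$ nor in $Y_{i,j-1}$. So each row is strictly increasing.

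*Columns.* Inside a block, $I_{i,j}\subseteq I_{i+1,j}$ is immediate. Suppose that $i=i^*<m$, so that $I_{i,j}={\downarrow}x_i\cup Y_{i,j}$. Let $y=y_{i,l}$ with $l\le j$. Since $y\parallel x_i$, either $y\le x_{i+1}$ or $y\parallel x_{i+1}$. In the first case $y\in I_{i+1,j}$.

In the second case let $y'\in X\cap P_{x_{i+1}}$ precede $y$ in the list. Then $e(y')\le e(y)<i$, so $y'$ is not above $x_i$. Nor is $y'\le x_i$, since $y'\parallel x_{i+1}$. Thus $y'\in X\cap P_{x_i}$. It follows that $y$ is among the first $l$ elements of $X\cap P_{x_{i+1}}$, and again $y\in I_{i+1,j}$.

So $I_{i,j}\subseteq I_{i+1,j}$ for every $i<m$. The inclusion is strict, because $I_{i,j}\subseteq{\downarrow}x_i\cup Y_{i,r}$ and this set does not contain $x_{i+1}$.

*Conclusion.* Property (L3) with $K=r$ gives
$$\frac{|Q|}{4r}\le m\le\frac{12|Q|}{r^2}+r^2Ne^{-pr/10}.$$
Since $r\ge96$, we obtain $|Q|\le8r^3Ne^{-pr/10}\le N\exp(-r^{0.9})$. $\square$

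### D. Counting the down-sets

*Proof of Proposition VI.1.* A down-set is determined by its maximal elements, so we count antichains. Remove the elements of $P$ one at a time, always taking one that is incomparable with the fewest remaining elements. Let $\kappa(x)$ be that number when $x$ is removed.

Fix $h\ge h_0$. Consider the first element with $\kappa(x)\ge h^{12}$, if there is one. The set remaining just before its removal contains every such element, and it satisfies the hypothesis of Lemma VI.5 with $r=h^2$. So at most $N\exp(-h^{1.8})$ elements have $\kappa(x)\ge h^{12}$.

Let $h(x)$ be the least $h\ge h_0$ with $\omega(x)\le2h$ and $\kappa(x)<h^{12}$. With Lemma VI.4 we get
$$\#\{x:h(x)>h\}\le2N\exp(-h^{1.05}/3)\qquad(h\ge h_0).$$

An antichain whose first removed element is $x$ consists of $x$ and fewer than $\omega(x)$ elements from a set of size $\kappa(x)$. There are at most $(\kappa(x)+1)^{\omega(x)}\le h(x)^{24h(x)}$ such antichains. Since $|P|<N$,
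$$|J(P)|\le1+Nh_0^{24h_0}+2N\sum_{h\ge h_0}(h+1)^{24(h+1)}e^{-h^{1.05}/3}\le\exp(h_0^2)\,N.\qquad\square$$

## VII. PROOFS OF THE THEOREMS

*Proof of Theorem A.* Take the nonnegative part of the set in Proposition V.1, which gives (i). For (ii) apply Lemma III.1 and Proposition VI.1 with $N=n+1$. Since $h_0\le\varepsilon^{-B-1}$, we may take $A=2B+2$. $\square$

*Proof of Theorem B.* The levels within distance $\sqrt{n/\varepsilon}$ of $n/2$ form an interval $[a,a+N)$ with $N\le3\sqrt{n/\varepsilon}$. By Chebyshev's inequality they contain all but at most $\varepsilon2^n/4$ sets.

Let $L$ be given by Proposition V.1 with $\varepsilon^2/4$ in place of $\varepsilon$, and keep the levels in $a+(L\cap[0,N))$. A level has at most $2^n/\sqrt n$ members, so at most $\frac34\varepsilon^{3/2}2^n$ further sets are lost. At least $(1-\varepsilon)2^n$ sets remain.

Represent a remaining sublattice by Lemma III.1 and subtract $a$ from its base. Proposition VI.1 bounds its size by
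$$3\exp\bigl((4/\varepsilon^2)^A\bigr)\sqrt{n/\varepsilon}\le\exp(\varepsilon^{-5A})\sqrt n.\qquad\square$$

*Proof of Theorem C.* Put $N=n+1$ and $\ell=\lfloor1/(4\varepsilon)\rfloor$. Then $1/(8\varepsilon)\le\ell\le N/4$.

(i) The levels contain $\lfloor N/\ell\rfloor\ge2\varepsilon N$ disjoint intervals of length $\ell$, and at least $\varepsilon N$ of these contain no deleted level. For each such interval, starting at $a$, take the $2^{\ell-1}$ sets $S$ with $[a]\subseteq S\subseteq[a+\ell-1]$. Every member of an earlier cube is contained in every member of a later one. So the union of the cubes is a sublattice, and it has the required size.

(ii) Let $\mathcal F$ have Lubell mass at least $(1-\varepsilon)N$, and order $[n]$ uniformly at random. For $0\le i\le N-\ell$ and $0\le j<\ell$, let $G(i,j)$ consist of the first $i$ and the last $j$ points. This is a uniformly random set of size $i+j$. So for each $j$ the expected number of $i$ with $G(i,j)\notin\mathcal F$ is at most $\varepsilon N$.

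For some order, at most $\ell\varepsilon N\le N/4$ of the sets $G(i,j)$ lie outside $\mathcal F$. Then at least $N/2$ values of $i$ have $G(i,j)\in\mathcal F$ for every $j$. These sets form a product of two chains, which is a sublattice with at least $\ell N/2\ge N/(16\varepsilon)$ members. $\square$

## VIII. WHAT IS PROVED AND WHAT IS OPEN

### A. Proved

For each fixed density strictly between zero and one, the largest forced sublattice has order $n$ when density is measured by Lubell mass, and order $\sqrt n$ when it is measured by the number of sets. Unions of levels attain both orders. In particular, no superlinear lower bound for $f(n)$ can follow from the density of one colour class alone.

### B. Open

*The constant.* For unions of levels, is the best constant $\exp(\varepsilon^{-1+o(1)})$? For arbitrary families the gap is wider, between $1/(16\varepsilon)$ and $\exp(\varepsilon^{-A})$. Can a family that is not a union of levels achieve a constant polynomial in $1/\varepsilon$?

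*Both classes at once.* Is there a set of levels that satisfies a linear bound together with its complement? This would give $f(n)=O(n)$.

### C. What is not claimed

The construction does not bound the sublattices on the deleted levels, so it gives no new upper bound for $f(n)$. The exponent $A$ is effective but large, and we have not tried to optimise it.

## Appendix A: Classical facts used in the proofs

1. *Dilworth's theorem* [7]. A finite poset with no antichain of size $h$ is a union of fewer than $h$ chains.

2. *Erdős's chain theorem* [9]. A family in $2^{[n]}$ with no chain of $m+1$ members has at most $m\binom n{\lfloor n/2\rfloor}\le m2^n/\sqrt n$ members.

3. *The maximal ergodic inequality* [8, Section 6.2]. If $\xi_0,\xi_1,\dots$ is a stationary sequence of nonnegative integrable random variables and $\varepsilon>0$, then $\mathbb P\bigl(\sup_N\frac1N\sum_{i<N}\xi_i>\varepsilon\bigr)\le\mathbb E\xi_0/\varepsilon$. Ergodicity is not required.

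4. *Approximation of $\sqrt2$.* Let $m\ge1$ be an integer and let $j$ be the integer nearest to $m\sqrt2$. Then $\|m\sqrt2\|=|2m^2-j^2|/(m\sqrt2+j)\ge1/(4m)$.

## References

[1] F. A. Behrend, *On sets of integers which contain no three terms in arithmetical progression*, Proc. Natl. Acad. Sci. USA **32** (1946), 331–332.

[2] V. Bergelson, B. Host and B. Kra, *Multiple recurrence and nilsequences*, with an appendix by I. Ruzsa, Invent. Math. **160** (2005), 261–303.

[3] D. Bhattacharjee and U. Bhattacharya, *BLLM: Beyond the LLM with Deep Human-Mind-AI*, preprint (19 October 2026).

[4] D. Bhattacharjee, P. Mandal and U. Bhattacharya, *Resolving Erdős–Ulam monochromatic union-closed family conjectures*, preprint (2026). arXiv:2610.02833.

[5] T. F. Bloom, *Erdős problem #1183*, erdosproblems.com/1183.

[6] P. Chojecki, *Monochromatic union-closed and lattice subfamilies of the Boolean lattice*, preprint (18 March 2026), as quoted in [3].

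[7] R. P. Dilworth, *A decomposition theorem for partially ordered sets*, Ann. of Math. (2) **51** (1950), 161–166.

[8] R. Durrett, *Probability: Theory and Examples*, 5th ed., Cambridge University Press, 2019.

[9] P. Erdős, *On a lemma of Littlewood and Offord*, Bull. Amer. Math. Soc. **51** (1945), 898–902.

[10] J. Fox and Z. Hunter, *Three-color van der Waerden numbers grow super-exponentially*, preprint (2026). arXiv:2606.02541.

[11] B. Green, *New lower bounds for van der Waerden numbers* (2021). arXiv:2102.01543.

[12] D. S. Gunderson, V. Rödl and A. Sidorenko, *Extremal problems for sets forming Boolean algebras and complete partite hypergraphs*, J. Combin. Theory Ser. A **88** (1999), 342–367.

[13] T. Johnston, L. Lu and K. G. Milans, *Boolean algebras and Lubell functions* (2013). arXiv:1307.3312.

[14] OpenAI, *Quantitative superexponential bounds for van der Waerden numbers*, preprint (23 September 2026), github.com/openai/math.
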